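# Sequential Convergence of a Federated Minimax Method under Arbitrary Client Participation: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Federated Minimax Douglas–Rachford method (FFMDR) is designed for nonconvex–strongly concave problems in which clients come and go. However, convergence of its model parameters is known only when all clients attend every round. We remove this requirement. Let $n$ be the number of clients, $\beta$ a step size in the usual descent range, and $\rho$ the weak convexity modulus of the losses. If $(n-1)\beta\rho<1$ and the objective has the Kurdyka–Łojasiewicz (KL) property, we prove that the primal and dual iterates have finite length under **every** participation schedule, including adversarial schedules with unbounded absences. The limit is stationary whenever each client attends infinitely often. The threshold is sharp: above it, the iterates can fail to converge for $C^\infty$ losses with KL exponent $1/2$. For these larger steps we prove convergence when $t$ rounds contain $\Omega(t^\gamma)$ complete passes over the clients, where $\gamma$ exceeds the KL exponent $\alpha\ge 1/2$. This exponent is sharp for $\alpha=1/2$. We also give a schedule-independent complexity bound and extend the method to a maximizer shared by all clients.

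## 1 Introduction

Federated learning trains one model on data held by many clients. Tasks such as robust training and AUC maximization lead to minimax objectives. The server usually has little control over attendance: a device may disappear for a long time, and its absences need not follow a known distribution. We ask whether the model converges when training continues with whichever clients are present.

We consider two formulations:

$$\min_{x\in\mathbb R^l}\ \Psi(x):=\max_{y\in\mathbb R^d}\frac1n\sum_{i=1}^n f_i(x,y)+g(x),\tag{1}$$

$$\min_{x\in\mathbb R^l}\ \Psi(x):=\frac1n\sum_{i=1}^n\max_{y_i\in\mathbb R^d} f_i(x,y_i)+g(x).\tag{2}$$

Each $f_i$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$.

Anonymous (n.d.), called *the FFMDR paper* below, poses (1) but designs and analyzes its method through (2). The two problems differ in general, so we treat both. Theorem 3 of that paper establishes *sequential convergence*, meaning convergence of the whole sequence of iterates. It assumes full attendance and a KL exponent for an auxiliary potential.

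The usual KL argument extends to absences of bounded duration, with constants that grow with the bound. It fails for unbounded absences, because many small steps can cover a long distance while barely decreasing the potential. We determine the step size at which this obstruction appears.

**Table 1:** Settings of related convergence analyses.

| Work | Nonconvex | Minimax | Participation |
|---|---|---|---|
| Chen et al. (2021); Ma et al. (2026) | ✓ | ✓ | centralized |
| Mishchenko et al. (2020) | ✗ | ✗ | unbounded absences |
| Latafat et al. (2022) | ✓ | ✗ | random, or bounded absences |
| Zhou & Li (2023) | ✓ | ✗ | bounded absences |
| FFMDR paper, Theorem 3 | ✓ | problem (2) | full |
| **This work** | ✓ | problems (1) and (2) | **arbitrary** if $(n-1)\beta\rho<1$; threshold sharp |

### 1.1 Contributions

Our main result, Theorem 3, proves sequential convergence under arbitrary participation when $(n-1)\beta\rho<1$. The step size is constant, the server never waits for an absent client, and no heterogeneity bound is used. Only $\Psi$ needs the KL property. The rates are those of full participation, with rounds replaced by *epochs*, the periods in which every client attends at least once.

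Theorem 2 gives a nonasymptotic counterpart. For (2), with the step bounded away from the threshold, an arbitrary epoch satisfies the usual stationarity bound for one synchronous round up to a factor $O(\log^2 n)$.

For larger steps, Theorem 3 gives convergence under a growth condition on the number of epochs. This covers the random attendance model of the FFMDR paper. Theorem 4 shows that the step-size threshold is sharp, and that the growth exponent is sharp for KL exponent $1/2$.

The main observation is that an absent client leaves a quadratic model at the server. Below the threshold, one such quadratic makes the problem seen by all the other clients strongly convex. An induction on the number of attending clients then bounds the distance travelled during an epoch, regardless of its duration.

### 1.2 Related work

**Federated and incremental methods for minimization.** FFMDR builds on FedDR (Tran-Dinh et al., 2021). Our potential is an inexact version of the Douglas–Rachford envelope, whose descent range $\beta<1/(2L)$ is due to Themelis & Patrinos (2020). The closest nonconvex analysis is that of Latafat et al. (2022), who use pathwise descent of an envelope to study randomized and essentially cyclic block updates. Zhou & Li (2023) analyze federated ADMM with bounded absences.

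Unbounded delays are classical for contractions (Bertsekas & Tsitsiklis, 1989). Mishchenko et al. (2020) allow them for convex losses, and we follow their practice of measuring time in epochs. Growing cycle lengths appear in the quasi-cyclic rule of Tseng & Bertsekas (1987), also for convex problems. We know of no earlier sequential convergence theorem for a constant-step nonconvex federated method with unrestricted absences.

Induction on the number of operators used in a time window comes from work on unrestricted products of projections (Meshulam, 1996; Güntürk & Thao, 2019). Our counterexamples are in the spirit of Powell's (1973) cycling examples for coordinate descent.

**Methods for minimax problems.** Sharma et al. (2023) and Shen et al. (2023) give stationarity bounds for federated minimax methods. In the centralized setting, Chen et al. (2021) prove sequential convergence under a KL assumption, and Ma et al. (2026) relate the KL property of their potential to that of the value function. Our final summation argument follows Attouch & Bolte (2009) and Bolte et al. (2014). Optimal oracle complexity is a separate question, studied for finite sums by Zhou (2026), and we make no claim about it.

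## 2 Preliminaries

All norms are Euclidean, and $\partial$ denotes the limiting subdifferential. We write $\operatorname{Prox}_{\beta h}(q)=\arg\min_w\{h(w)+\|w-q\|^2/(2\beta)\}$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 1.**

1. Each $f_i$ has an $L_f$-Lipschitz gradient, is $\mu$-strongly concave in $y$, and is $\rho$-weakly convex in $x$, where $0\le\rho\le L_f$.
2. The function $g$ is proper, closed and convex, and $\Psi$ is level-bounded.

Weak convexity always holds with $\rho=L_f$. Convexity of $g$ is also used in the descent proof of the FFMDR paper.

Put $\kappa=L_f/\mu$. Let $y_i^\star(x)$ be the maximizer used by client $i$ in the definition of $\Psi(x)$. For (1), it is independent of $i$. A point $x$ is *stationary* if $0\in\partial\Psi(x)$.

**Definition 1.** The function $\Psi$ is a *KL function* if each $\bar x\in\operatorname{dom}\partial\Psi$ admits $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, continuously differentiable on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

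$$\varphi'(\Psi(x)-\Psi(\bar x))\operatorname{dist}(0,\partial\Psi(x))\ge1$$

for all $x$ near $\bar x$ with $0<\Psi(x)-\Psi(\bar x)<\eta$. It has *exponent* $\alpha\in[0,1)$ if one can always take $\varphi(s)=cs^{1-\alpha}$.

An exponent below $1/2$ implies exponent $1/2$, so we take $\alpha\ge1/2$ throughout. We use the uniformization lemma of Bolte et al. (2014, Lemma 6): if a KL function is constant on a compact subset of $\operatorname{dom}\partial\Psi$, one pair $(\eta,\varphi)$ works on a neighborhood of that set. Its finite-cover proof preserves the exponent.

To treat (1) and (2) together, we introduce Lagrange multipliers for the constraint $y_1=\dots=y_n$. Let $\mathcal V=\mathbb R^d$ for (1) and $\mathcal V=\{0\}$ for (2). For $w=(x,v)\in\mathbb R^l\times\mathcal V$, define

$$\hat f_i(w,y)=f_i(x,y)-L_f\langle v,y\rangle,\qquad F_i(w)=\max_y\hat f_i(w,y),$$

and denote the maximizer by $y_i(w)$. For $Z=(z_1,\dots,z_n)$, set

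$$\tilde g(Z)=\begin{cases}ng(x)&\text{if }z_i=(x,v_i)\text{ for all }i\text{ and }\sum_iv_i=0,\\+\infty&\text{otherwise,}\end{cases}\qquad \Theta(Z)=\sum_iF_i(z_i)+\tilde g(Z).$$

Unless stated otherwise, $C$ denotes a constant that depends only on $n$, the moduli and the step size. Its value may change between occurrences.

**Proposition 1.** *Under Assumption 1, the following hold.*

(i) *The map $y_i(\cdot)$ is $2\kappa$-Lipschitz, and $\nabla F_i(w)=\nabla_w\hat f_i(w,y_i(w))$. This gradient is Lipschitz with modulus $2L_f(1+2\kappa)$ for (1) and $L_f(1+\kappa)$ for (2).*

(ii) *For $\eta\in[0,\mu]$, $w=(x,v)$ and $w'=(x',v')$,*

$$\langle\nabla F_i(w)-\nabla F_i(w'),w-w'\rangle\ge-(\rho+\eta)\|x-x'\|^2+\eta\|v-v'\|^2.$$

(iii) *If $\zeta\in\partial\Theta(Z)$ and $z_i=(x,v_i)$, then*

$$0\le\Theta(Z)-n\Psi(x)\le C\|\zeta\|^2,\qquad \operatorname{dist}(0,\partial\Psi(x))+\max_i\|y_i(z_i)-y_i^\star(x)\|\le C\|\zeta\|.$$

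From now on, $L\ge\rho$ is any common Lipschitz modulus of the gradients $\nabla F_i$.

## 3 The federated minimax DR method

A *schedule* is any sequence of sets $\mathcal S^t\subseteq\{1,\dots,n\}$. It may depend on the data and on the iterates.

> **Algorithm 1.** Choose $q_i^0,w_i^0\in\mathbb R^l\times\mathcal V$ and $y_i^0\in\mathbb R^d$. For $t=0,1,\dots$:
>
> 1. From the stored messages $(\tilde x_i,\tilde v_i)=2w_i^t-q_i^t$, the server computes
> $$x^t=\operatorname{Prox}_{\beta g}\Big(\frac1n\sum_i\tilde x_i\Big),\qquad z_i^t=\Big(x^t,\ \tilde v_i-\frac1n\sum_j\tilde v_j\Big).$$
> 2. Each client $i\in\mathcal S^t$ sets $q_i^{t+1}=q_i^t+z_i^t-w_i^t$. It finds an approximate saddle point $(w_i^{t+1},y_i^{t+1})$ of
> $$\hat f_i(w,y)+\frac1{2\beta}\|w-q_i^{t+1}\|^2$$
> satisfying (3), and sends $2w_i^{t+1}-q_i^{t+1}$ to the server.
> 3. All other clients keep their variables.

For (2), this is FFMDR, with $g$ scaled in the server step to match the average in (2). For (1), each message has $d$ additional entries.

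Define the exact local solution and the local error by

$$\bar w_i^t=\operatorname{Prox}_{\beta F_i}(q_i^t),\qquad e_i^t=\|(w_i^t,y_i^t)-(\bar w_i^t,y_i(\bar w_i^t))\|.$$

We use the termination criterion of the FFMDR paper in the pathwise form required by its Theorem 3:

$$(e_i^{t+1})^2\le\epsilon_w\|(w_i^{t+1},y_i^{t+1})-(w_i^t,y_i^t)\|^2.\tag{3}$$

**Assumption 2.** The parameters satisfy

$$\beta>0,\qquad \omega:=\tfrac12-\beta L>0,\qquad \sqrt{\epsilon_w}\le\frac{\omega}{64(1+2\kappa)}.$$

Criterion (3) can be checked. By strong monotonicity, the error is at most the norm of the local saddle gradient divided by $\min\{1/\beta-\rho,\mu\}$. If the previous point solves the new subproblem, it passes the resulting test. Otherwise, for $\epsilon_w>0$, any convergent local solver passes it after finitely many steps. The solver may be randomized.

Set $t_0=0$, and let $t_{k+1}$ be the least $t>t_k$ such that every client attends during $[t_k,t)$. We call $[t_k,t_{k+1})$ an *epoch* and write

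$$N(t)=\max\{k:t_k\le t\}.$$

A schedule is *fair* if every client attends infinitely often, or equivalently if $N(t)\to\infty$.

## 4 Convergence analysis

### 4.1 Complexity of Algorithm 1

We associate with client $i$ the quadratic model

$$\begin{aligned}Q_i^t(z)={}&F_i(\bar w_i^t)+\langle\nabla F_i(\bar w_i^t),z-\bar w_i^t\rangle+\frac1{2\beta}\|z-\bar w_i^t\|^2\\&-\frac2\beta\langle w_i^t-\bar w_i^t,z-\bar w_i^t\rangle+\frac{12}{\omega\beta}(e_i^t)^2,\end{aligned}$$

and its gap $D_i^t=Q_i^t-F_i$. Both remain fixed while the client is absent. With $Z^t=(z_i^t)_i$, our potential is

$$H^t=\Theta(Z^t)+\sum_iD_i^t(z_i^t).$$

Let $U^t=(q_i^t,w_i^t,y_i^t,z_i^t)_{i=1}^n$ collect all the variables.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and put $\theta=\omega^2/260$. For every schedule, the functions $D_i^t$ are nonnegative, $Z^t$ minimizes $\Theta(Z)+\sum_iD_i^t(z_i)$, and*

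$$H^{t+1}\le H^t-\theta\sum_{i\in\mathcal S^t}D_i^t(z_i^t),\qquad \|U^{t+1}-U^t\|^2\le C\sum_{i\in\mathcal S^t}D_i^t(z_i^t).\tag{4}$$

Below the threshold, this descent controls stationarity however long the epochs are.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $(n-1)\beta\rho<1$. For every fair schedule,*

$$\sum_{k=0}^\infty\operatorname{dist}^2(0,\partial\Psi(x^{t_k}))\le C\Big(\frac{H^0}n-\inf\Psi\Big).$$

*For problem (2), one may take*

$$C=\frac{600}{\theta\beta}\Big(\log n+\frac1{1-(n-1)\beta\rho}\Big)^2.$$

**Remark 1.** Consider (2) with $\beta=1/\max\{4L,2n\rho\}$. Some iterate satisfies $\operatorname{dist}(0,\partial\Psi(x^t))\le\epsilon$ within

$$O\big((L+n\rho)\log^2(2n)\,(H^0/n-\inf\Psi)\,\epsilon^{-2}\big)$$

epochs. For (1), the constant is independent of the schedule and the dimension, but our bound on it grows very quickly with $n$.

### 4.2 Sequential convergence of Algorithm 1

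We say that $\{U^t\}$ has *finite length* if $\sum_t\|U^{t+1}-U^t\|<\infty$. It then has a limit $U^*$.

**Theorem 3.** *Consider (1) or (2). Suppose Assumptions 1 and 2 hold and $\Psi$ is a KL function.*

(i) *If $(n-1)\beta\rho<1$, then $\{U^t\}$ has finite length for every schedule. If the schedule is fair and $\Psi$ has exponent $\alpha$, then for some $c>0$,*

$$\|U^t-U^*\|=\begin{cases}O(e^{-cN(t)}),&\alpha=\frac12,\\O\big(N(t)^{-\frac{1-\alpha}{2\alpha-1}}\big),&\frac12<\alpha<1.\end{cases}$$

(ii) *Let $\beta$ be any step allowed by Assumption 2. Suppose $\Psi$ has exponent $\alpha\in[\frac12,1)$ and $N(t)=\Omega(t^\gamma)$ for some $\gamma\in(\alpha,1]$. Then $\{U^t\}$ has finite length, and for some $c>0$,*

$$\|U^t-U^*\|=\begin{cases}O(e^{-ct^{2\gamma-1}}),&\alpha=\frac12,\\O\big(t^{-\frac{\gamma-\alpha}{2\alpha-1}}\big),&\frac12<\alpha<1.\end{cases}$$

*In both cases, if the schedule is fair, then $x^t$ converges to a stationary point $x^*$ and $y_i^t\to y_i^\star(x^*)$. The rate constants may depend on the run.*

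The threshold involves $\rho$ rather than $L$. It imposes no additional restriction when the losses are convex in $x$. With $L$ chosen as in Proposition 1, it also imposes none when $n\le2\kappa+3$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\Psi$ has exponent $\alpha\in[\frac12,1)$. If each client attends each round with probability at least $p_{\min}>0$, conditionally on the past, then Theorem 3(ii) holds almost surely with $\gamma=1$.*

**Remark 2.** The KL hypothesis of the FFMDR paper implies ours for (2). In its notation, evaluate its potential at

$$W=Z=W'=(x,\dots,x),\qquad X=W+\beta\nabla F(W),\qquad Y=Y'.$$

The value is $\Psi(x)$, and the least subgradient norm is $\operatorname{dist}(0,\partial\Psi(x))/\sqrt n$. Moreover, varying only $Y'$ at a stationary point produces quadratic growth. That potential therefore has no exponent below $1/2$, so the finite-termination case stated there does not occur.

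**Remark 3.** The sublinear exponent in Theorem 3(i) cannot be improved. Take identical clients, full attendance, exact solves, an inactive interval constraint, and

$$f_i(x,y)=|x|^p/p-y^2/2\quad\text{near }x=0,\qquad p=1/(1-\alpha)>2.$$

The method reduces to $w^t=w^{t+1}+\beta(w^{t+1})^{p-1}$ for small positive starting values. Hence $w^t\asymp t^{-1/(p-2)}=t^{-(1-\alpha)/(2\alpha-1)}$.

This also corrects the exponent $1/(4\alpha-2)$ printed in the FFMDR paper. For $n=1$ and $p=4$, its potential is, in linear coordinates, $w^4/4$ plus a quadratic form in the other variables. It has exponent $3/4$, but the error is of order $t^{-1/2}$ rather than $t^{-1}$.

## 5 Sharpness of the conditions

For $n\le3$, Assumption 2 already implies $(n-1)\beta\rho<1$. For larger $n$, the restrictions in Theorem 3 reflect actual failures of the method.

**Theorem 4.** *Let $\beta,\rho>0$ satisfy $\beta\rho<1/2$. In each case below, there are an instance, an initialization and a fair schedule for which Algorithm 1 with exact local solves produces a bounded, nonconvergent sequence $\{x^t\}$. Problems (1) and (2) coincide on the instance, Assumptions 1 and 2 hold with $L=L_f=\mu=\rho$, and $\Psi$ has KL exponent $1/2$.*

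(i) *If $(n-1)\beta\rho>1$, the losses can be chosen $C^\infty$, with $l=3$ and $d=1$.*

(ii) *If $(n-2)\beta\rho\ge2$, the losses can be chosen quadratic, with $l=d=1$, and the schedule can satisfy $N(t)=\Omega(\sqrt t/\log t)$.*

Part (i) shows that the constant $1$ in Theorem 3(i) is optimal. Part (ii) shows that, for $\alpha=1/2$, Theorem 3(ii) cannot extend to any $\gamma<1/2$.

## 6 Conclusion

We proved sequential convergence of the federated minimax DR method under arbitrary participation below a sharp step-size threshold. Above the threshold, convergence holds under a condition on the number of completed epochs. Both results cover shared and separate maximizers. We have not settled the boundary cases $(n-1)\beta\rho=1$ and $\gamma=\alpha$, or the optimality of $\gamma>\alpha$ when $\alpha>1/2$. The analysis also requires (3) to hold pathwise rather than only in expectation.

## A Proof of Proposition 1

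**(i)** We use the following standard fact (see Chen et al., 2021, Proposition 1). If a function has an $\ell$-Lipschitz gradient and is $\mu$-strongly concave in $y$, its maximizer is $(\ell/\mu)$-Lipschitz. The gradient of its maximum is the partial gradient at the maximizer and is $\ell(1+\ell/\mu)$-Lipschitz. Apply this to $\hat f_i$, with $\ell=2L_f$ for (1) and $\ell=L_f$ for (2).

**(ii)** Let $y=y_i(w)$ and $y'=y_i(w')$. Optimality gives $\nabla_yf_i(x,y)=L_fv$ and $\nabla_yf_i(x',y')=L_fv'$. The inner product in the statement therefore equals

$$\langle\nabla_xf_i(x,y)-\nabla_xf_i(x',y'),x-x'\rangle-\langle\nabla_yf_i(x,y)-\nabla_yf_i(x',y'),y-y'\rangle.$$

Since $f_i+\frac\rho2\|x\|^2+\frac\mu2\|y\|^2$ is convex–concave, this is at least $-\rho\|x-x'\|^2+\mu\|y-y'\|^2$. Lipschitz continuity also gives $\|v-v'\|^2\le\|x-x'\|^2+\|y-y'\|^2$. Combining these bounds proves (ii).

**(iii)** Write $\zeta_i=(\zeta_i^x,\zeta_i^v)$. The inclusion $\zeta\in\partial\Theta(Z)$ says that

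$$\sum_i\big(\zeta_i^x-\nabla_xF_i(z_i)\big)\in n\partial g(x)\tag{5}$$

and that $\zeta_i^v-\nabla_vF_i(z_i)$ is independent of $i$. For (2), the claims follow immediately.

For (1), let $y^\star$ be the common maximizer at $x$, and put $v_i^\star=\nabla_yf_i(x,y^\star)/L_f$. Then

$$\sum_iv_i^\star=0,\qquad y_i(x,v_i^\star)=y^\star,\qquad \nabla_vF_i(x,v_i^\star)=-L_fy^\star.$$

By (ii), the function $V\mapsto\sum_iF_i(x,v_i)$ is $\mu$-strongly convex on the subspace $\sum_iv_i=0$. The displayed identities show that its minimizer is $V^\star$ and its minimum is $\sum_if_i(x,y^\star)$. Its gradient within this subspace has norm at most $\|\zeta\|$ at $V$. Hence

$$\|V-V^\star\|\le\|\zeta\|/\mu,\qquad 0\le\Theta(Z)-n\Psi(x)\le\|\zeta\|^2/(2\mu).$$

The remaining bounds follow from (i), (5), and $\partial\Psi(x)=\frac1n\sum_i\nabla_xF_i(x,v_i^\star)+\partial g(x)$. ∎

## B Details for results in Section 4.1

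### B.1 Proof of Theorem 1

Fix a client and suppress the indices. Put $B=12/\omega\ge24$ and $\xi=w-\bar w$, so that $\|\xi\|\le e$.

Since $q=\bar w+\beta\nabla F(\bar w)$, we have $\nabla Q(z)=(z-2w+q)/\beta$. The server step is the proximal map of $\beta\tilde g$ at $(2w_i-q_i)_i$. It therefore minimizes $\tilde g+\sum_iQ_i=\Theta+\sum_iD_i$.

For any $z$, write $r=z-\bar w$. Smoothness and $\beta L<1/2$ give

$$\tfrac14\|r\|^2-2e\|r\|+Be^2\le\beta D(z)\le\tfrac34\|r\|^2+2e\|r\|+Be^2.$$

By Young's inequality,

$$\tfrac18(\|r\|^2+e^2)\le\beta D(z)\le\frac{13}\omega(\|r\|^2+e^2).\tag{6}$$

Now let the client attend, take $z=z_i^t$, and mark updated quantities by $+$. Define

$$p=\bar w^+-\bar w,\qquad b=\beta(\nabla F(\bar w^+)-\nabla F(\bar w)),\qquad a=\|p\|.$$

Then $\|b\|\le\beta La\le a/2$. The update of $q$ gives $p+b=r-\xi$, so

$$r=p+b+\xi,\qquad r^+:=z-\bar w^+=b+\xi.\tag{7}$$

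Criterion (3) and Proposition 1(i) give $e^+\le\sqrt{\epsilon_w}\,(e^++e+(1+2\kappa)a)$. By Assumption 2,

$$e^+\le\frac\omega{32}(a+e).\tag{8}$$

Expanding the two models and using (7), we obtain

$$\begin{aligned}\beta(Q-Q^+)(z)={}&\beta\big[F(\bar w)-F(\bar w^+)+\langle\nabla F(\bar w^+),p\rangle\big]+\tfrac12a^2-\|b\|^2\\&+\langle\xi,p-b\rangle-2\langle\xi,r\rangle+2\langle\xi^+,r^+\rangle+Be^2-B(e^+)^2.\end{aligned}$$

The first line is at least $(\frac12-\frac{\beta L}2-\beta^2L^2)a^2\ge\omega a^2$. Since $\|r\|\le\frac32a+e$ and $\|r^+\|\le\frac12a+e$,

$$\beta(Q-Q^+)(z)\ge\big[\omega a^2-\tfrac92ae+(B-2)e^2\big]-\big[e^+(a+2e)+B(e^+)^2\big].$$

The first bracket is at least $\frac\omega2(a^2+e^2)$, because $\frac92ae\le\frac\omega2a^2+\frac{81}{8\omega}e^2$. By (8), the second is at most $\frac\omega4(a^2+e^2)$. Also, $\|r\|^2+e^2\le5(a^2+e^2)$. Together with (6), these estimates yield

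$$D(z)-D^+(z)\ge\frac{\omega^2}{260}D(z).$$

The minimizing property of $Z^{t+1}$ gives $H^{t+1}\le\Theta(Z^t)+\sum_iD_i^{t+1}(z_i^t)$. This proves the first inequality in (4).

Finally,

$$\|q^+-q\|\le\|r\|+e,\qquad a\le2\|q^+-q\|,\qquad \|(w^+,y^+)-(w,y)\|\le e^++e+(1+2\kappa)a.$$

By (6) and (8), each quantity is at most $C\sqrt{D(z)}$. The server map is nonexpansive, so the second inequality in (4) follows. ∎

### B.2 The length of an epoch

Write

$$\delta_i^t=\sqrt{D_i^t(z_i^t)},\qquad R^t=\Big(\sum_i(\delta_i^t)^2\Big)^{1/2},\qquad M=\frac1\beta+\rho.$$

For a window $I=[s,t)$ of rounds, define

$$\Lambda(I)=\sum_{\tau\in I}\Big(\sum_{i\in\mathcal S^\tau}(\delta_i^\tau)^2\Big)^{1/2},\qquad \Delta(I)=H^s-H^t.$$

By (4), the length travelled during $I$ is at most $C\Lambda(I)$. By (4) and Cauchy–Schwarz,

$$\Lambda(I)^2\le|I|\,\Delta(I)/\theta.\tag{9}$$

**Lemma 1.** *Under Assumptions 1 and 2:*

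(a) *$\|\nabla D_i^t\|^2\le2MD_i^t$, and $\sqrt{D_i^t}$ is $\sqrt{M/2}$-Lipschitz.*

(b) *We have*

$$0\le H^t-n\Psi(x^t)\le C(R^t)^2,\qquad \operatorname{dist}(0,\partial\Psi(x^t))+\max_i\|y_i^t-y_i^\star(x^t)\|\le CR^t.$$

(c) *If client $i$ attends during $I=[s,t)$, then $\delta_i^s\le C\Lambda(I)$.*

*Proof.* Proposition 1(ii) with $\eta=0$ shows that $F_i$ is $\rho$-weakly convex. Hence

$$0\le D_i^t(z+u)\le D_i^t(z)+\langle\nabla D_i^t(z),u\rangle+\tfrac M2\|u\|^2.$$

Minimizing the right side over $u$ gives the gradient bound. Differentiating $\sqrt{D_i^t+\varepsilon}$ and letting $\varepsilon\downarrow0$ gives the Lipschitz bound.

For (b), optimality of $Z^t$ gives $-(\nabla D_i^t(z_i^t))_i\in\partial\Theta(Z^t)$. Apply Proposition 1(iii) and (a). For the dual variables, also use

$$\|y_i^t-y_i(z_i^t)\|\le e_i^t+2\kappa\|z_i^t-\bar w_i^t\|\le C\delta_i^t,$$

which follows from (6).

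For (c), let $\tau$ be the first attendance of $i$ in $I$. Then $D_i^\tau=D_i^s$, so

$$\delta_i^s\le\delta_i^\tau+\sqrt{M/2}\,\|z_i^\tau-z_i^s\|\le C\Lambda(I).\qquad∎$$

In particular, $H^t\ge n\inf\Psi>-\infty$, and $\{x^t\}$ is bounded. The next lemma removes the factor $|I|$ from (9).

**Lemma 2.** *Suppose also that $(n-1)\beta\rho<1$. Then*

$$\Lambda(I)\le C\sqrt{\Delta(I)}\tag{10}$$

*for every epoch $I$, and for every window $I$ from which some client is absent throughout.*

*Proof.* **Step 1: an absent client gives strong convexity.** Suppose only the clients in a proper subset $A$ attend during $[s,t)$. Define

$$h(Z)=\tilde g(Z)+\sum_{i\in A}F_i(z_i)+\sum_{j\notin A}Q_j^s(z_j).$$

Choose $\eta\in(0,\mu]$ with $(n-1)(\rho+\eta)<1/\beta$. Take two points with components $(x,v_i)$ and $(x',v_i')$. By Proposition 1(ii), the gradient difference of the smooth part of $h$, paired with the difference of the points, is at least

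$$\Big(\frac1\beta-(n-1)(\rho+\eta)\Big)\|x-x'\|^2+\min\{\eta,1/\beta\}\sum_i\|v_i-v_i'\|^2.$$

Thus $h$ is $\sigma$-strongly convex, with $\sigma>0$ independent of $A$ and the window.

For $s\le\tau\le t$, we have $H^\tau=h(Z^\tau)+\sum_{i\in A}(\delta_i^\tau)^2$. Moreover, $\partial h(Z^\tau)$ contains the vector with blocks $-\nabla D_i^\tau(z_i^\tau)$ on $A$ and zero elsewhere. Strong convexity and Lemma 1(a) give

$$0\le H^\tau-\min h\le\Big(1+\frac M\sigma\Big)\sum_{i\in A}(\delta_i^\tau)^2.\tag{11}$$

**Step 2: induction on the number of attending clients.** We show, for $0\le k\le n-1$, that $\Lambda(I)\le C_k\sqrt{\Delta(I)}$ whenever at most $k$ clients attend during $I$. The case $k=0$ is trivial.

Assume the claim for $k-1$, where $1\le k\le n$, and let $|A|=k$. Call a window an *$A$-sweep* if its set of attending clients is $A$, but becomes smaller when its last round is removed. For such a window $J=[s',t')$, apply the induction hypothesis before the last round and (9) to that round. With Lemma 1(c), this gives

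$$\Lambda(J)\le(C_{k-1}+\theta^{-1/2})\sqrt{\Delta(J)},\qquad \sum_{i\in A}(\delta_i^{s'})^2\le C\Delta(J).\tag{12}$$

Suppose $k\le n-1$ and the attending set of $I$ is $A$. Split $I$ greedily into $A$-sweeps $J_j=[s_j,s_{j+1})$, for $0\le j<m$, and a remainder with fewer than $k$ attending clients. Here $m\ge1$.

Use the function $h$ associated with $I$, and put $G_j=H^{s_j}-\min h$. By (11) and (12), there is a constant $C'>1$ such that

$$0\le G_j\le C'(G_j-G_{j+1})\qquad(0\le j<m).$$

Therefore $G_j\le(1-1/C')^jG_0$ and $G_0\le C'\Delta(I)$. Since $\Delta(J_j)\le G_j$,

$$\sum_{j<m}\sqrt{\Delta(J_j)}\le2C'\sqrt{G_0}\le2(C')^{3/2}\sqrt{\Delta(I)}.$$

Apply (12) to the sweeps and the induction hypothesis to the remainder. This proves the claim for $k$.

Finally, an epoch is an $A$-sweep with $|A|=n$. For it, (10) is the first inequality in (12), which requires only the claim for $n-1$. ∎

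### B.3 Proof of Theorem 2

For an epoch $I=[s,t)$, Lemmas 1 and 2 give

$$\operatorname{dist}^2(0,\partial\Psi(x^s))\le C\Delta(I).$$

Summing over epochs proves the first claim.

For the explicit constant, consider (2), where $z_i^\tau=x^\tau$. Relabel the clients so that their first attendance times in $I$ satisfy $\tau_1\le\dots\le\tau_n$. Write

$$D_i=D_i^s,\qquad b_i=\sqrt{D_i(x^{\tau_i})},\qquad S=\sum_ib_i^2.$$

By (4), $S\le\Delta(I)/\theta$. For $0\le k\le n-1$, define

$$h_k=n\Psi+\sum_{j>k}D_j=ng+\sum_{i\le k}F_i+\sum_{j>k}Q_j^s.$$

This function is strongly convex with modulus $(n-k)/\beta-k\rho=M\nu_k$, where

$$\nu_k=n-k-\frac{n\beta\rho}{1+\beta\rho}>0.$$

Let $\hat x_k$ be its minimizer, and set $G_k=H^s-h_k(\hat x_k)$. Then $G_0=0$.

Clients $k+1,\dots,n$ have not been updated before round $\tau_{k+1}$. Hence $h_k(x^\tau)\le H^\tau\le H^s$ for $s\le\tau\le\tau_{k+1}$. It follows that $G_k\ge0$ and

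$$\sqrt{M/2}\,\|x^\tau-\hat x_k\|\le\sqrt{G_k/\nu_k}\qquad(s\le\tau\le\tau_{k+1}).$$

Lemma 1(a) now gives

$$\sqrt{D_{k+1}(\hat x_k)}\le b_{k+1}+\sqrt{G_k/\nu_k},\qquad \delta_{k+1}^s\le b_{k+1}+2\sqrt{G_k/\nu_k}.\tag{13}$$

For $k\le n-2$, we have $-\nabla D_{k+1}(\hat x_k)\in\partial h_{k+1}(\hat x_k)$. Thus

$$G_{k+1}-G_k=D_{k+1}(\hat x_k)+h_{k+1}(\hat x_k)-\min h_{k+1}\le\Big(1+\frac1{\nu_{k+1}}\Big)D_{k+1}(\hat x_k).$$

Put $J_k=\nu_kG_k$. Using $\nu_{k+1}=\nu_k-1$ and (13), we obtain

$$J_{k+1}\le J_k+2b_{k+1}\sqrt{J_k}+nb_{k+1}^2.$$

Since $J_0=0$ and $\sum_ib_i\le\sqrt{nS}$, the maximum $J=\max_kJ_k$ satisfies $J\le2\sqrt{JnS}+nS$. Hence $\sqrt J\le\frac52\sqrt{nS}$.

Summing the second inequality in (13) yields

$$\sum_i\delta_i^s\le\sqrt{nS}\Big(1+5\sum_{k=0}^{n-1}\frac1{\nu_k}\Big)\le14\Gamma\sqrt{nS},\qquad \Gamma:=\log n+\frac1{1-(n-1)\beta\rho}.$$

Here we used $\sum_{k\le n-2}\nu_k^{-1}\le1+\log n$ and $\nu_{n-1}^{-1}\le\frac32(1-(n-1)\beta\rho)^{-1}$.

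Finally, $-\frac1n\sum_i\nabla D_i(x^s)\in\partial\Psi(x^s)$ and $M\le3/(2\beta)$. Therefore

$$\operatorname{dist}^2(0,\partial\Psi(x^s))\le\frac{2M}{n^2}\Big(\sum_i\delta_i^s\Big)^2\le\frac{600\Gamma^2}{\theta\beta}\cdot\frac{\Delta(I)}n.$$

Summing over epochs completes the proof. ∎

## C Details for results in Section 4.2

In this appendix, constants may also depend on the run. Let $H^*=\lim_tH^t$ and $\mathcal E^t=H^t-H^*$.

**Lemma 3.** *Under Assumptions 1 and 2, suppose $\Psi$ is a KL function. There is a function $\phi$ of the type in Definition 1 such that*

$$\phi'(\mathcal E^t)R^t\ge1$$

*for all large $t$ with $\mathcal E^t>0$. If $\Psi$ has exponent $\alpha\ge1/2$, one can take $\phi(s)=Cs^{1-\alpha}$.*

*Proof.* Let $C_0$ be a constant valid in Lemma 1(b), and set

$$\mathcal T=\{t:2C_0(R^t)^2<\mathcal E^t\}.$$

Outside $\mathcal T$, the required inequality holds with a multiple of $\sqrt s$. We may therefore assume that $\mathcal T$ is infinite. Along $\mathcal T$, we have $R^t\to0$ and

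$$\frac{\mathcal E^t}{2n}<\Psi(x^t)-\frac{H^*}n\le\frac{\mathcal E^t}n.\tag{14}$$

Let $\Omega$ be the compact cluster set of $(x^t)_{t\in\mathcal T}$. By Lemma 1(b), there are $\xi^t\in\partial\Psi(x^t)$ tending to zero along $\mathcal T$. Since $\Psi$ is a smooth function plus a closed convex function, $\partial\Psi$ has a closed graph. Every $\bar x\in\Omega$ is thus stationary. Weak convexity of $\Psi$ gives

$$\Psi(\bar x)\ge\Psi(x^t)+\langle\xi^t,\bar x-x^t\rangle-\tfrac\rho2\|\bar x-x^t\|^2.$$

Together with lower semicontinuity and (14), this shows that $\Psi=H^*/n$ on $\Omega$.

Apply the uniformization lemma to $\Omega$. By (14), Lemma 1(b) and monotonicity of $\varphi'$, we have $C_0\varphi'(\mathcal E^t/(2n))R^t\ge1$ for all large $t\in\mathcal T$. A sufficiently large multiple of $\varphi(s/(2n))+\sqrt s$ now handles both cases. For exponent $\alpha\ge1/2$, its derivative is at most $Cs^{-\alpha}$ near zero. ∎

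### C.1 Proof of Theorem 3

If $\mathcal E^t=0$ for some $t$, then (4) shows that the sequence is constant afterwards. For the length and rate claims, we may assume that $\mathcal E^t>0$ for all $t$.

For a fair schedule, let $\Lambda_k$, $\Delta_k$ and $T_k$ denote $\Lambda(I)$, $\Delta(I)$ and $|I|$ for $I=[t_k,t_{k+1})$. Write $R_k=R^{t_k}$ and $\mathcal E_k=\mathcal E^{t_k}$. Lemma 1(c) gives

$$R_k\le C\Lambda_k.\tag{15}$$

**Part (i).** If the schedule is not fair, some client is absent from a round $s$ onwards. Lemma 2 gives $\Lambda([s,t))\le C\sqrt{H^s-H^*}$ for all $t$, proving finite length.

Suppose the schedule is fair. For large $k$, concavity, Lemmas 2 and 3, and (15) imply

$$\phi(\mathcal E_k)-\phi(\mathcal E_{k+1})\ge\frac{\Delta_k}{R_k}\ge c\Lambda_k.$$

Summation proves finite length and gives

$$\|U^t-U^*\|\le C\phi(\mathcal E_{N(t)})\tag{16}$$

for large $t$.

If $\Psi$ has exponent $\alpha$, the same lemmas give

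$$\mathcal E_k^{2\alpha}\le CR_k^2\le C(\mathcal E_k-\mathcal E_{k+1}).$$

For $\alpha=1/2$, this is geometric decay. For $\alpha>1/2$, convexity of $s\mapsto s^{1-2\alpha}$ gives

$$\mathcal E_{k+1}^{1-2\alpha}-\mathcal E_k^{1-2\alpha}\ge(2\alpha-1)\mathcal E_k^{-2\alpha}\Delta_k\ge c.$$

Thus $\mathcal E_k=O(k^{-1/(2\alpha-1)})$. Substitution in (16) proves the rates.

**Part (ii).** Using (9) in place of Lemma 2, we obtain $\mathcal E_k^{2\alpha}\le CT_k\Delta_k$ for all $k\ge k_0$. Put $\Sigma_k=\sum_{j=k_0}^{k-1}1/T_j$. The preceding calculations give

$$\mathcal E_k\le\begin{cases}Ce^{-c\Sigma_k},&\alpha=\frac12,\\C\Sigma_k^{-1/(2\alpha-1)},&\alpha>\frac12.\end{cases}$$

By Cauchy–Schwarz, $\Sigma_k\ge(k-k_0)^2/t_k$. Hence $\Sigma_{N(t)}\ge ct^{2\gamma-1}$ for large $t$. Since $\mathcal E^t\le\mathcal E_{N(t)}$, another application of (9) yields

$$\Lambda([t,2t))\le\sqrt{t\mathcal E^t/\theta}\le\begin{cases}C\sqrt t\,e^{-ct^{2\gamma-1}},&\alpha=\frac12,\\Ct^{-\frac{\gamma-\alpha}{2\alpha-1}},&\alpha>\frac12.\end{cases}$$

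Summing over $[2^jt,2^{j+1}t)$ proves finite length and the rates, after decreasing $c$ if necessary.

**The limit.** In either part, for a fair schedule, $\Lambda_k\to0$. Then $R_k\to0$ by (15). Lemma 1(b), continuity of $y_i^\star$ and closedness of $\partial\Psi$ give $0\in\partial\Psi(x^*)$ and $y_i^t\to y_i^\star(x^*)$. ∎

### C.2 Proof of Corollary 1

Divide time into blocks of $b=\lceil\log(2n)/p_{\min}\rceil$ rounds. Conditionally on the past, a block misses some client with probability at most $n(1-p_{\min})^b\le1/2$. Every block containing all clients completes an epoch. The strong law for bounded martingale differences gives $\liminf_tN(t)/t\ge1/(2b)$ almost surely. Apply Theorem 3(ii) to each such realization. ∎

## D Details for results in Section 5

Multiplying the objective by $\beta$, we may assume $\beta=1$. We take

$$f_i(x,y)=P_i(x)-\tfrac\rho2y^2,\qquad \|\nabla^2P_i\|\le\rho,$$

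and let $g$ be the indicator of a cube $[-m,m]^l$. The assumptions then hold with $L=L_f=\mu=\rho$. Dual variables and multipliers initialized at zero remain zero, so we omit them. The cube will be large enough that the server's projection is never active.

We verify the KL exponent through the following observation. If

$$\|x-\bar x\|\le C\operatorname{dist}(0,\partial\Psi(x))\tag{17}$$

near each stationary point $\bar x$, then $\Psi$ has exponent $1/2$. Indeed, for $\xi\in\partial\Psi(x)$, weak convexity gives

$$\Psi(x)-\Psi(\bar x)\le\|\xi\|\|x-\bar x\|+\tfrac\rho2\|x-\bar x\|^2\le C\|\xi\|^2.$$

At nonstationary points the KL inequality is automatic. A nonsingular diagonal quadratic form on the cube satisfies (17), as can be checked one coordinate at a time.

### D.1 Proof of Theorem 4(i)

Here $n\ge4$ and $\rho>1/(n-1)$. We construct losses for which the model makes an almost closed loop of fixed size during each absence of client $n$.

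**Step 1: the losses.** For $q=(s,u)\in\mathbb R\times\mathbb R^2$, let

$$E(q)=\frac{s^2}{2n}-\frac{\|u\|^2}{2(n-2)}+\frac n{n-2}\pi(q).$$

The function $\pi\in C_c^\infty$ will vanish for $s\le0$ and satisfy $\|\pi\|_{C^2}\le\eta$. For small $\eta$, we have $\sup\|\nabla^2E\|<1$, so $q\mapsto w=q-\nabla E(q)$ is a diffeomorphism. Define

$$P(w)=E(q)-\tfrac12\|\nabla E(q)\|^2.$$

Differentiation gives

$$\nabla P(w)=\nabla E(q),\qquad \nabla^2P(w)=\nabla^2E(q)(I-\nabla^2E(q))^{-1}.$$

When $\pi=0$, this function is $P_0(s,u)=(s^2-\|u\|^2)/(2(n-1))$. Fix $\eta$ small enough that

$$\|\nabla^2P-\nabla^2P_0\|\le\min\Big\{\rho-\frac1{n-1},\frac1{2(n-1)}\Big\}.$$

Then $\|\nabla^2P\|\le\rho$ and $\operatorname{Prox}_P(q)=q-\nabla E(q)$. Set $P_1=\dots=P_{n-1}=P$ and $P_n=0$.

Since $\nabla P(0)=0$, we have $\|\nabla P(w)\|\ge\|w\|/(2(n-1))$. Also, $P-P_0$ has compact support. If that support lies inside the open cube, (17) holds at the origin and at all boundary stationary points. Thus $\Psi$ has exponent $1/2$.

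**Step 2: the dynamics.** Initialize clients $1,\dots,n-1$ with a common $q=(s,u)$ and exact local solutions. Write $c=(c_s,c_u)=q_n=w_n$. The server model is

$$x=\frac1n\big[(n-1)(q-2\nabla E(q))+c\big].$$

A *fast round* has $\mathcal S^t=\{1,\dots,n-1\}$. A *slow round* has $\mathcal S^t=\{n\}$ and replaces $c$ by $x$.

Put $K=2(n-1)/n$. At points where $\partial_s\pi=0$, a fast round gives

$$s^+=s+\frac{c_s-Ks}n,\qquad u^+=u+\frac{c_u}n-\nabla_u\pi(q),\tag{18}$$

and the server model satisfies

$$x_s=\frac{K(n-2)}{2n}s+\frac{c_s}n,\qquad x_u=\frac{n-1}{n-2}\big(u-2\nabla_u\pi(q)\big)+\frac{c_u}n.\tag{19}$$

We will ensure that $\partial_s\pi=0$ at every iterate.

Start from $q=(1,0)$ and $c=(K/4,0)$. Phase $k\ge0$ consists of $J_k$ fast rounds, one slow round, and one further fast round. This schedule is fair for any finite choices of $J_k$.

The inequalities $0<c_s<Ks$ are preserved. Fast rounds decrease $s$ towards $c_s/K$, while a slow round produces $c_s^+\in[Ks/4,Ks/2]$. Let $\bar s_k$ be the value of $s$ at the start of phase $k$, and let $\underline s_k$ be its value at the slow round. Then

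$$\underline s_k\ge4^{-k-1},\qquad \bar s_{k+1}\le\Big(1-\frac K{2n}\Big)\underline s_k.$$

Every round of phase $k$ starts with $s\in I_k=[\underline s_k,\bar s_k]$. These intervals tend to zero, and the gap between $I_{k+1}$ and $I_k$ is at least $4^{-k-1}/(2n)$.

There are consequently smooth cutoffs $\chi_k$, equal to one near $I_k$, with disjoint supports in $(0,2)$. Their $C^{k+2}$ norms have bounds depending only on $k$ and $n$, regardless of the choices of $J_k$.

**Step 3: the perturbation.** Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on the disc of radius $4$. Let $c^k$ be the value of $c$ at the start of phase $k$. We will set

$$\pi(s,u)=\sum_{k\ge0}\chi_k(s)\Big[\frac1n\chi(u)\langle c_u^k,u\rangle-\varepsilon_k\psi_k(u)\Big],\tag{20}$$

where $\psi_k$ is smooth and supported in the disc of radius $4$.

Because the cutoff bounds are known in advance, we can fix numbers $1/10\ge\eta_k\downarrow0$ with the following property. Whenever

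$$\|c_u^k\|\le\eta_k,\qquad \varepsilon_k\|\psi_k\|_{C^{k+2}}\le\eta_k,\tag{21}$$

the $k$th summand in (20) has $C^{k+2}$ norm at most $\eta2^{-k-1}$. The series then converges in every $C^j$ norm and has all the properties required in Steps 1 and 2.

During the first $J_k$ rounds of phase $k$, while $\|u\|<4$, equations (18) and (19) reduce to

$$u^+=u+\varepsilon_k\nabla\psi_k(u),\qquad x_u=\frac{(n-1)(u+2\varepsilon_k\nabla\psi_k(u))-c_u^k}{n-2}.\tag{22}$$

The second identity also holds at the slow round. Only the $k$th summand affects phase $k$, so its data can be chosen inductively.

**Step 4: the loops.** Suppose phase $k$ starts at $u=a_k$, with $\|a_k\|<1$ and $\|c_u^k\|\le\eta_k$. This holds for $k=0$. Choose $b_k\ne a_k$ such that

$$\|(n-1)b_k-c_u^k\|\le\eta_{k+1}.$$

In particular, $\|b_k\|\le2\eta_k/3$. Join $a_k$ to $b_k$ by a smooth embedded arc through $(2,0)$, inside the open disc of radius $3$. Denote its length by $\ell_k$.

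Choose $\psi_k$ whose gradient along the arc is the unit tangent. To obtain one, extend the arc slightly, take the arclength coordinate of the nearest-point projection in a tubular neighborhood, and multiply by a cutoff equal to one near the original arc.

Set $\varepsilon_k=\ell_k/J_k$. The first recursion in (22) is Euler's method for the flow along the arc, and converges uniformly to it as $J_k\to\infty$. Its endpoint $u_{\rm end}$ therefore tends to $b_k$. The slow round produces

$$c_u^{k+1}\longrightarrow\frac{(n-1)b_k-c_u^k}{n-2},$$

and this limit has norm at most $\eta_{k+1}/2$. The last fast round gives

$$a_{k+1}=u_{\rm end}+\frac{c_u^{k+1}-c_u^k}n+\varepsilon_k\nabla\psi_k(u_{\rm end}).$$

We can thus choose $J_k$ large enough that:

- the second bound in (21) holds, and all the $u$-iterates have norm below $4$;
- $\|c_u^{k+1}\|\le\eta_{k+1}$ and $\|a_{k+1}\|\le2\eta_k<1$;
- some server model in the phase has $\|x_u\|\ge1$.

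This completes the induction. The server models are bounded, so we can choose the cube to contain them and the support of $P-P_0$ in its interior.

At the slow round of phase $k$, the model equals $c^{k+1}$, which tends to zero. Every phase also contains a model of norm at least one. Hence $\{x^t\}$ does not converge. ∎

### D.2 Proof of Theorem 4(ii)

Here $n\ge7$ and $\rho\ge2/(n-2)$. Take

$$P_1(x)=\dots=P_{n-2}(x)=-\frac{x^2}{n-2},\qquad P_{n-1}=P_n=0,$$

and let $g$ be the indicator of $[-2,2]$. By (17), $\Psi$ has exponent $1/2$.

Initialize the first $n-2$ clients identically, with exact local solution $w=\frac{n-2}{n-4}q$. Write $a=q_{n-1}=w_{n-1}$ and $b=q_n=w_n$. Then $x=w+(a+b)/n$.

A round attended by the first $n-2$ clients gives

$$x^+=x+\lambda(a+b),\qquad \lambda=\frac{n-2}{n(n-4)}<\frac14.$$

A round attended only by client $n$ sets $b^+=x$ and changes $x$ by $(b^+-b)/n$. Client $n-1$ acts in the same way on $a$.

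Choose

$$\eta_k=\frac{c_0}{(k+8)\log^2(k+8)},$$

with $c_0>0$ small enough that $\sum_k\eta_k\le1/100$. Then $\eta_k/2\le\eta_{k+1}\le\eta_k$. Start with $a=-1$, $b=1+\eta_0$ and $x=0$.

At the start of an even phase $k$, we maintain $a+b\in[\eta_k,2\eta_k]$ and $x\le0$. Activate the first $n-2$ clients until $x+a\ge-2\eta_{k+1}$. The overshoot is at most $2\lambda\eta_k\le\eta_{k+1}$. Activating client $n$ once then gives

$$a+b^+\in[-2\eta_{k+1},-\eta_{k+1}].$$

Odd phases are symmetric. Activate the first $n-2$ clients until $x+b\le2\eta_{k+1}$, and then activate client $n-1$ once.

Phase $k$ changes $a$ or $b$ by at most $4\eta_k$. Hence $|a+1|,|b-1|\le0.05$ throughout. It follows that $|x|\le1.1$ always, that even phases end with $x\ge0.9$, and that odd phases end with $x\le-0.9$. This verifies the induction and shows that $\{x^t\}$ does not converge.

Phase $k$ lasts $O(1/\eta_k)$ rounds, so the first $k$ phases last $O(k^2\log^2k)$ rounds. Every two consecutive phases involve all clients. Therefore $N(t)=\Omega(\sqrt t/\log t)$. ∎
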